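# Leads, Lags, and the Limits of Bootstrap Conditional Independence Testing for Non-Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long the leads and lags can be in the bootstrap conditional independence test of Wieck-Sosa, Haddad, and Ramdas [WHR24], who allow time-offsets of any order $o(n)$. The relevant scale turns out to be the lag window $L$ of the bootstrap. Suppose the offsets are spread over $\delta L$ time steps, with $\delta>0$. For every $2\le p<\infty$ and every level $\alpha<1/2$, the $\ell_p$ test then over-rejects on suitable Gaussian white noise of fixed dimension, even with known regression functions. Our lower bound on its size tends to $1/2$ as $p\delta\to\infty$. For $p=2$ we prove a matching upper bound on the logarithmic scale. Over all fixed dimensions and choices of offsets, the worst limiting size is $\alpha^{\mathcal E_2(\delta)+o(1)}$ as $\alpha\to0$, where $\mathcal E_2(\delta)$ is a minimal energy, equal to $1-\delta+\delta^2/2-\delta^3/12$ for $\delta\le1$. By contrast, the max-type test keeps its level for arbitrary offsets and in dimension up to $\exp(n^c)$, although its covariance estimator can be inconsistent. Weighted maximum norms are the only norms that keep every level when $\delta>0$. The upper bounds assume sub-exponential errors with polynomially decaying dependence, negligible regression error, and a growth condition on $L$. They need no smoothness in time.

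# 1 Introduction

Causal discovery and variable selection for time series rest on tests of conditional independence, and the relevant delays are rarely known in advance. An epidemiological signal may anticipate case counts by days in one city and by weeks in another. It is therefore natural to test many leads and lags at once.

Wieck-Sosa, Haddad, and Ramdas [WHR24] do so by extending the generalized covariance measure of Shah and Peters [SP20] to one realization of a non-stationary process. They form a series of residual products for each combination of coordinates and time-offsets, and take a norm of the partial sums. The critical value comes from the lag-window bootstrap of Zhou [Zho13] and Mies and Steland [MS22]. They permit offsets of order $o(n)$, any $\ell_p$ norm with $p\ge2$, and at most $n^{1/4-\epsilon}$ combinations. The revised version [WHR25] allows arbitrary lists of combinations, of length at most $n^{1/8}$. See Shi and Shah [SS26] for other recent work on this testing problem.

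Two product series may be nearly identical apart from a shift in time. Their sums are then strongly correlated, but a window shorter than the shift cannot detect this. The resulting bias has long been known in cross-spectral estimation [AY62]. The high-dimensional theory of [ZW17; MS22; CCW24] excludes it, because the dependence of all coordinates is measured from a common time index. We are not aware of earlier work that determines its effect on the level of a test.

**Our contributions and paper outline.** The rest of Section 1 gives the setting and the test. Section 2 contains four results.

- Theorem 2.2 is a lower bound on the size of every $\ell_p$ test with $2\le p<\infty$. It applies as soon as the offsets are comparable to the window.
- Theorem 2.3 shows that this bound has the exact exponent for $p=2$. The key is a dimension-free reverse of the majorization inequality of Bapat and Sunder [BS85].
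- Theorem 2.4 removes all restrictions on the offsets for $p=\infty$. It also gives strong familywise error control for the stepdown procedure proposed in [WHR24].
- Theorem 2.5 shows that, up to weights, no other norm has this robustness.

Section 3 discusses limitations. Section A develops a Gaussian approximation for arbitrary offsets, Sections B to D prove the theorems, and Section E contains auxiliary lemmas.

## 1.1 Setting and notation

Label the usable times $1,\dots,n$. Each of $M$ *tuples* specifies a coordinate of $X$, a coordinate of $Y$, and offsets $a_m,b_m\in\mathbb Z$. The null hypothesis says that, for all $t$ and $m$, these coordinates at times $t+a_m$ and $t+b_m$ are independent given the covariates at time $t$.

Let $\varepsilon_{t,m}$ and $\xi_{t,m}$ be the two coordinates minus their conditional means given the covariates, and put $R_{t,m}=\varepsilon_{t,m}\xi_{t,m}$. We work under the null throughout, and use it only through $\mathbb ER_{t,m}=0$. Define
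$$c_m=\max(a_m,b_m),\qquad H=\max_m c_m-\min_m c_m .$$
We call $H$ the *spread* of the offsets. The tuples and the distribution may change arbitrarily with $n$, so our asymptotic upper bounds are distribution-uniform.

We write $|\cdot|_p$ for vector norms, $\|\cdot\|_q$ for $L^q$ norms, $|\cdot|_{\max}$ for the largest absolute entry, and $\circ$ for the entrywise product. Let $\bar\Phi$ be the standard normal tail function, and define $z_\alpha$ by $\bar\Phi(z_\alpha)=\alpha$. Finally, put $\ell=\log(3nM)$ and $k(x)=(1-|x|)_+$. The kernel $k$ is positive semidefinite, since $k(x-y)$ is the inner product of the indicators of $[x,x+1]$ and $[y,y+1]$.

## 1.2 The test

For a lag window $L$ and independent standard normal multipliers $g_r$, set
$$W_s=\frac1{\sqrt n}\sum_{t\le s}R_t,\qquad U_r=\frac1{\sqrt L}\sum_{t=r-L+1}^rR_t,\qquad W^*_s=\frac1{\sqrt n}\sum_{r=L}^s g_rU_r .$$
Hats denote the same quantities computed from regression residuals. Given a norm $\mathsf N$ on $\mathbb R^M$, let $\hat q_\alpha$ be the conditional $(1-\alpha)$ quantile of $\max_s\mathsf N(\hat W_s^*)$. The test rejects when
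$$\max_{s\le n}\mathsf N(\hat W_s)>\hat q_\alpha .$$
The $\ell_p$ test uses $\mathsf N=|\cdot|_p$. In [WHR24] the critical value is enlarged to $\hat q_{\alpha-\nu_n}+\tau_n$, with nonnegative corrections $\nu_n,\tau_n\to0$. All our results hold with or without these corrections.

# 2 The Limits of the Testing Framework

## 2.1 Theoretical framework

We use a two-sided version of the functional dependence measure of Wu [Wu05]. The errors are measurable functions of iid inputs $(\eta_j)_{j\in\mathbb Z}$. We write $V^{(j)}$ for $V$ with $\eta_j$ replaced by an independent copy.

**Assumption 1** (Temporal dependence). *There are fixed $\Theta\ge1$ and $\beta>2$ such that, for all $q\ge2$ and all $t,m,j$,*
$$\|\varepsilon_{t,m}\|_q\le\Theta q,\qquad \|\varepsilon_{t,m}-\varepsilon_{t,m}^{(j)}\|_q\le\Theta q\,(1+|t+a_m-j|)^{-\beta}.$$
*The same holds for $\xi_{t,m}$ with $b_m$ in place of $a_m$. Also, $\max_m\operatorname{Var}(W_{n,m})\ge\Theta^{-2}$.*

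Thus each error is driven by inputs near the time at which its response is measured. The bootstrap never uses the values of $a_m$ and $b_m$, so these may also include unknown delays in the data.

**Assumption 2** (Window and residuals). *We have $\ell^8/L+\ell^{18}L/n\to0$ and, in probability,*
$$\ell\max_s|\hat W_s-W_s|_\infty\to0,\qquad \frac{\ell^3}{n}\max_m\sum_{r=L}^n(\hat U_{r,m}-U_{r,m})^2\to0 .$$

For $L\asymp n^\zeta$ with $0<\zeta<1$, the first condition allows $\log M=o(n^{\min\{\zeta/8,(1-\zeta)/18\}})$. Lemma E.3 derives the other two from regression rates and an exogeneity condition. Unless stated otherwise, constants $C$ depend only on $\Theta$ and $\beta$.

Regard $W$ and $W^*$ as vectors indexed by $(s,m)$. Let $\Sigma$ be the covariance of $W$, and let $\Sigma^*$ be the conditional covariance of $W^*$. Define
$$\mathbf K_{(s,m),(s',m')}=k\big((c_m-c_{m'})/L\big).$$

**Proposition 2.1.** *Under Assumption 1, for any offsets and any $L\le n$,*
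$$\mathbb E|\Sigma^*-\Sigma\circ\mathbf K|_{\max}\le C\big(\ell^5\sqrt{L/n}+L^{-1/2}\big).$$

So the bootstrap reproduces the law of each coordinate but shrinks the correlations between coordinates.

## 2.2 A lower bound for every finite $p$

Fix a sequence $L$ with $(\log n)^8\ll L\ll n/(\log n)^{18}$. For $0\le\delta<\infty$, define the *worst-case size*
$$\mathsf S_p(\alpha,\delta)=\sup\ \limsup_{n\to\infty}\mathbb P(\text{the }\ell_p\text{ test rejects}).$$
The supremum is over all fixed $M$ and all sequences of tuples and null distributions that satisfy Assumptions 1 and 2 and $\limsup H/L\le\delta$. Lemma A.3 gives $\mathsf S_p(\alpha,0)=\alpha$.

Let $h_p(r)$ be the correlation of $|g|^p$ and $|g'|^p$, where $g,g'$ are standard normal with correlation $r$. In particular, $h_2(r)=r^2$. Define the minimal energy
$$\mathcal E_p(\delta)=\min_\mu\iint h_p\big(k(x-y)\big)\,\mu(dx)\,\mu(dy),$$
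where $\mu$ ranges over probability measures on $[0,\delta]$.

**Theorem 2.2.** *Let $2\le p<\infty$, $0<\alpha<1/2$, and $0<\delta<\infty$. Then*
$$\mathsf S_p(\alpha,\delta)\ge\bar\Phi\Big(z_\alpha\sqrt{\mathcal E_p(\delta)}\Big)>\alpha,\tag{1}$$
*and $\mathcal E_p(\delta)\le\min\{\mathcal E_2(\delta),12/(p\delta)\}$. The bound is approached when $X,Y,Z$ are independent Gaussian white noises and the true regression functions are used. These examples satisfy Assumptions 1–7 of [WHR24].*

*If the tuples must form a full product set, as in [WHR24], then (1) holds with $\mathcal E_p(\delta)$ replaced by*
$$\mathcal E^{\times}_p(\delta)=3\int_0^1(1-x)^2h_p\big(k(\delta x)\big)\,dx\le\frac{18}{p\delta}.$$

Hence $H=o(L)$ is the exact condition for worst-case validity in fixed dimension. Increasing $p$ does not help, because for any fixed $\delta>0$ the bound tends to $1/2$ as $p\to\infty$. The Bonferroni combination suggested in [WHR24] contains the $\ell_2$ test at level $\alpha/2$, so it also fails when $\delta$ is large.

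We should be precise about what this says about Theorem 2.1 of [WHR24]. As printed, their condition (6) forces $\nu_n\gg\tau_n^{-3/2}$, so no vanishing corrections satisfy it. Theorem 2.2 shows that no other condition on vanishing corrections can yield the intended conclusion. The gap is the passage from coordinatewise dependence bounds, each measured from its own shifted time, to a bound for the whole vector. The revised version [WHR25] uses a different joint representation of the errors, and we make no claim about its theorem.

## 2.3 The exact exponent for the sum of squares

**Theorem 2.3.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that for all $\alpha\in(0,1)$ and $0\le\delta<\infty$,*
$$\mathsf S_2(\alpha,\delta)\le C_\epsilon\,\alpha^{(1-\epsilon)\mathcal E_2(\delta)} .$$
*Consequently,*
$$\lim_{\alpha\to0}\frac{\log\mathsf S_2(\alpha,\delta)}{\log\alpha}=\mathcal E_2(\delta).$$
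*For $\delta\le1$, we have $\mathcal E_2(\delta)=1-\delta+\delta^2/2-\delta^3/12$.*

On this scale, no choice of dimension, serial dependence, or non-stationarity is worse than white noise. For example, suppose the offsets span one window. Then $\mathcal E_2(1)=5/12$, and by (1) a nominal level of $0.05$ has worst-case size above $0.14$. Halving the nominal level, the rule of thumb in [WHR24], still leaves it above $0.10$.

## 2.4 The max-type test

**Theorem 2.4.** *Under Assumptions 1 and 2, with arbitrary offsets and with $M$ allowed to grow, the $\ell_\infty$ test satisfies $\limsup_n\mathbb P(\text{reject})\le\alpha$ for every $\alpha\in(0,1)$.*

*If these assumptions hold for the set of true null hypotheses, the stepdown procedure of Romano and Wolf [RW05] based on this test has asymptotic familywise error rate at most $\alpha$.*

The second statement covers the procedure in Appendix C.1 of [WHR24], whose error control is stated there without proof. That procedure stacks time windows of a common length $n$ by treating their starting points as leads. Its offsets are therefore of order $n$ or larger, and overlapping windows can make the covariance estimator inconsistent.

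**Theorem 2.5.** *Fix $M\ge2$, $\delta>0$, and a norm $\mathsf N$ on $\mathbb R^M$. The following are equivalent.*

1. *For every $\alpha\in(0,1)$, the test has asymptotic level $\alpha$ for all sequences satisfying Assumptions 1 and 2 and $\limsup H/L\le\delta$.*
2. *$\mathsf N(x)=\max_m w_m|x_m|$ for some positive weights $w_m$.*

*If these fail, there is a white noise example whose limiting size is $\alpha^{\theta+o(1)}$ as $\alpha\to0$, for some $\theta<1$.*

# 3 Discussion and Future Work

Our lower bounds concern this family of bootstrap tests, and not all tests of the null. When the delays are known, one can replace $R_{t,m}$ by $R_{t-c_m,m}$ before running the test. This costs $H$ observations and makes the spread zero. When the delays are unknown, Theorem 2.5 identifies the norms that remain safe.

There are three limitations. The exact exponent is proved only for $p=2$, with the dimension fixed before $n\to\infty$. We have not determined $\mathsf S_2(\alpha,\delta)$ at a fixed level. Finally, Assumption 2 is a separate requirement on the regressions, which the null hypothesis does not imply.

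# A Gaussian Approximation with Arbitrary Offsets

## A.1 Moments and covariances

Let $\mathcal F_j=\sigma(\eta_{j'}:j'\le j)$. For an integrable function $V$ of the inputs, $V-\mathbb EV$ is the sum of the martingale differences $\mathbb E(V-V^{(j)}\mid\mathcal F_j)$. Martingale differences satisfy $\|\sum D_j\|_q^2\le(q-1)\sum\|D_j\|_q^2$ for $q\ge2$ [Rio09]. Hence
$$\|V-\mathbb EV\|_q^2\le q\sum_j\|V-V^{(j)}\|_q^2 .\tag{2}$$
Starting the filtration from a set $\mathcal J$ of inputs gives the same bound for $V-\mathbb E(V\mid\eta_j,\ j\in\mathcal J)$, with the sum restricted to $j\notin\mathcal J$.

Put
$$\omega_{t,m,j}=(1+|t+a_m-j|)^{-\beta/2}+(1+|t+b_m-j|)^{-\beta/2},\qquad \rho_{m,j}=\sum_{t=1}^n\omega_{t,m,j}.$$
Since $\beta>2$, we have $\sum_j\omega_{t,m,j}\le C$, $\rho_{m,j}\le C$, and $\sum_j\rho_{m,j}\le Cn$. Hölder's inequality and (2) give, for any interval $I$,
$$\|R_{t,m}-R_{t,m}^{(j)}\|_q\le Cq^2\omega_{t,m,j}^2,\qquad \Big\|\sum_{t\in I}R_{t,m}\Big\|_q\le Cq^{5/2}|I|^{1/2}.\tag{3}$$
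We bound maxima using $\|\max_i|V_i|\|_q^q\le\sum_i\|V_i\|_q^q$ with $q=6\ell$. For at most $Ce^{2\ell}$ variables, this costs only a constant factor.

**Lemma A.1.** *Under Assumption 1, $|\mathbb ER_{t,m}R_{t',m'}|\le C(1+|t+c_m-t'-c_{m'}|)^{-3/2}$.*

*Proof of Lemma A.1*: By symmetry and (3), we may assume $r=t+c_m-t'-c_{m'}\ge4$. Call $t+a_m$ the center of $\varepsilon_{t,m}$, and define the centers of the other three errors likewise. Replace each error by its conditional expectation given the inputs at distance less than $r/4$ from its center. This preserves its zero mean and changes it by at most $Cr^{-3/2}$ in $L^4$.

Suppose $|a_m-b_m|\ge r/2$. Then the modified error centered at $t+c_m$ is independent of the other three, so the modified expectation is zero. Otherwise, the two modified products are independent. Each has mean $O(r^{-3/2})$, because the original products have mean zero. □

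*Proof of Proposition 2.1*: Fix $i=(s,m)$ and $i'=(s',m')$. Then $\Sigma^*_{ii'}=n^{-1}\sum_{r=L}^{s\wedge s'}U_{r,m}U_{r,m'}$.

**Step 1 (Fluctuation):** Each $t$ belongs to at most $L$ windows, so (3) gives
$$\|\Sigma^*_{ii'}-\Sigma^{*(j)}_{ii'}\|_q\le Cq^{9/2}n^{-1}L^{1/2}(\rho_{m,j}+\rho_{m',j}).$$
By (2), $\|\Sigma^*_{ii'}-\mathbb E\Sigma^*_{ii'}\|_q\le Cq^5\sqrt{L/n}$. Taking $q=6\ell$ bounds the maximum.

**Step 2 (Mean):** Write $\gamma_{tt'}=\mathbb ER_{t,m}R_{t',m'}$. Then $\mathbb E\Sigma^*_{ii'}=n^{-1}\sum_{t,t'}\gamma_{tt'}w_{tt'}$, where $Lw_{tt'}$ counts the windows ending in $[L,s\wedge s']$ that contain both $t$ and $t'$. Unless $t$ is within $2L$ of $0$ or of $s\wedge s'$,
$$w_{tt'}=k\big((t-t')/L\big)\,\mathbb 1\{t\le s,\ t'\le s'\}.$$
By Lemma A.1, the exceptional times contribute $O(L/n)$.

Next put $r=t+c_m-t'-c_{m'}$. Since $k$ is even and Lipschitz, $|k((t-t')/L)-\mathbf K_{ii'}|\le\min(1,|r|/L)$. Replacing the first quantity by the second therefore costs at most
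$$C\sum_{r\in\mathbb Z}(1+|r|)^{-3/2}\min(1,|r|/L)\le CL^{-1/2}.$$
What remains is $\mathbf K_{ii'}\Sigma_{ii'}$. □

## A.2 Gaussian approximation

Let $d=nM$ and $G\sim\mathcal N(0,\Sigma)$. The next proof combines resampling in the manner of Chatterjee [Cha08] with the interpolation of [CCK13].

**Lemma A.2.** *Suppose Assumption 1 holds, $\lambda\ge1$, and $\lambda^3\ell^6=o(\sqrt n)$. Let $F=F_n\in C^3(\mathbb R^d)$ have bounded gradient. Suppose that, for a fixed $C_0$ and some probability vectors $\pi(x)$,*
$$\sum_{i,i'}|\partial_{ii'}F|\le C_0\lambda^2,\qquad\sum_{i',i''}|\partial_{ii'i''}F(x)|\le C_0\lambda^3\pi_i(x),\qquad\pi_i(y)\le e^{2\lambda|x-y|_\infty}\pi_i(x).$$
*Then $\mathbb EF(W)-\mathbb EF(G)\to0$.*

*Proof of Lemma A.2*: Define
$$\Delta_j=W-W^{(j)},\qquad\bar\Delta_j=\mathbb E(\Delta_j\mid\eta),\qquad D_j=\mathbb E(\Delta_j\mid\mathcal F_j),\qquad T=\sum_jD_j\bar\Delta_j^\top .$$
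Then $W=\sum_jD_j$ and $\mathbb ET=\Sigma$.

**Step 1 (Concentration):** By (3), coordinate $(s,m)$ of each of $\Delta_j,\bar\Delta_j,D_j$ has $L^q$ norm at most $Cq^2n^{-1/2}\rho_{m,j}$.

For $j'\ne j$, the second difference of $R_{t,m}$ in the inputs $j$ and $j'$ has $L^q$ norm at most
$$Cq^2\min(\omega_{t,m,j}^2,\omega_{t,m,j'}^2)\le Cq^2\omega_{t,m,j}\,\omega_{t,m,j'}.$$
By Jensen's inequality, resampling $\eta_{j'}$ therefore changes coordinate $(s,m)$ of $\bar\Delta_j$ or $D_j$ by at most $Cq^2n^{-1/2}\sum_t\omega_{t,m,j}\omega_{t,m,j'}$ in $L^q$. For $j'=j$, the same bound follows directly from (3). Summing over $j$ gives
$$\|T_{ii'}-T_{ii'}^{(j')}\|_q\le Cq^4n^{-1}(\rho_{m,j'}+\rho_{m',j'}).$$
Now (2) yields $\mathbb E|T-\Sigma|_{\max}\le C\ell^{9/2}n^{-1/2}$.

Also put $D^\circ=\max_i\sum_j|D_{j,i}|$ and $\Delta^\circ=\sup_j|\Delta_j|_\infty$. The bounds on $\rho_{m,j}$ give
$$\|D^\circ\|_{6\ell}\le C\ell^2n^{1/2},\qquad\|\Delta^\circ\|_{6\ell}\le C\ell^2n^{-1/2}.$$

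**Step 2 (Interpolation):** Take $G$ independent of everything else, and let $V_u=\sqrt uW+\sqrt{1-u}\,G$. The vector $V_u-\sqrt u\Delta_j$ does not involve $\eta_j$, and $D_j$ integrates to zero over $\eta_j$. Hence $\mathbb E\langle D_j,\nabla F(V_u-\sqrt u\Delta_j)\rangle=0$. Taylor's formula and Gaussian integration by parts give
$$\frac{d}{du}\mathbb EF(V_u)=\tfrac12\mathbb E\langle T-\Sigma,\nabla^2F(V_u)\rangle+\mathrm{Rem}.$$
The first term is $O(\lambda^2\ell^{9/2}n^{-1/2})$.

The remainder involves third derivatives at points $y$ with $|y-V_u|_\infty\le\Delta^\circ$. We use $\pi_i(y)\le e^2\pi_i(V_u)$ when $\lambda\Delta^\circ\le1$, and $\pi_i(y)\le1$ otherwise. This gives
$$|\mathrm{Rem}|\le C_0\lambda^3\,\mathbb E\big[(\Delta^\circ)^2D^\circ\big(e^2+d\,\mathbb 1\{\lambda\Delta^\circ>1\}\big)\big].$$
For large $n$, Markov's inequality gives $\mathbb P(\lambda\Delta^\circ>1)\le e^{-6\ell}\le d^{-6}$. By Hölder's inequality, $\mathrm{Rem}=O(\lambda^3\ell^6n^{-1/2})$. Integrating over $u$ completes the proof. □

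We also record a consequence of Assumption 2. Given the data, each coordinate of $\hat W^*-W^*$ is centered Gaussian, and the largest variance is $o_P(\ell^{-3})$. Writing $\mathbb E^*$ and $\mathbb P^*$ for conditioning on the data, we get
$$\mathbb E^*|\hat W^*-W^*|_\infty=o_P(1/\ell).\tag{4}$$

## A.3 The limit in fixed dimension

Let $B_Q$ denote the centered Gaussian process on $[0,1]$ with independent increments and $\operatorname{Cov}B_Q(u)=Q(u)$.

**Lemma A.3.** *Let $M$ be fixed, let Assumptions 1 and 2 hold, and let $\limsup H/L\le\delta<\infty$. Every subsequence has a further subsequence along which:*

- *$(c_m-\min_{m'}c_{m'})/L\to x_m\in[0,\delta]$ for each $m$;*
- *$\operatorname{Cov}(W_{\lfloor un\rfloor})\to Q(u)$ uniformly, with $Q$ continuous and $Q(1)\ne0$;*
- *the rejection probability converges to $\Pi=\mathbb P(\sup_u\mathsf N(B_Q(u))>q_\alpha)$.*

*Here $q_\alpha$ is the $(1-\alpha)$ quantile of $\sup_u\mathsf N(B_{Q\circ K}(u))$, and $K_{mm'}=k(x_m-x_{m'})$.*

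*Proof of Lemma A.3*: The first two statements follow from compactness, (3), and the Arzelà–Ascoli theorem. By Lemma A.1, increments of $W$ over disjoint intervals have covariance $O(H/n+n^{-1/2})=o(1)$. In particular, $Q$ has positive semidefinite increments.

Apply Lemma A.2 with $\lambda=1$ to sines and cosines of linear combinations of finitely many coordinates, taking $\pi$ uniform on those coordinates. This gives finite-dimensional convergence to $B_Q$. The bound (3) with $q=4$ gives tightness.

Given the data, $W^*$ is Gaussian with independent increments. By Proposition 2.1, its covariance function converges uniformly in probability to the continuous function $Q\circ K$. It therefore converges conditionally in law to $B_{Q\circ K}$, in probability. Assumption 2 and (4) transfer both limits to the residuals.

The distribution function of each limiting supremum is log-concave, and lies strictly between $0$ and $1$ on $(0,\infty)$. It is therefore continuous and strictly increasing there, and it has no atom at zero. Hence the quantiles and rejection probabilities converge, with or without vanishing corrections. □

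# B Proof of Theorem 2.2

**Step 1 (White noise):** Let $X_t\sim\mathcal N(0,\Gamma)$, $Y_t\sim\mathcal N(0,1)$, and $Z_t\sim\mathcal N(0,1)$ be independent of each other and over time. The null holds, and we use the true regression functions, which are zero. Coordinate $i$ of $X$ is used at a single offset $a_i\in[0,\delta L]$. A tuple $m=(i,b)$, with $b\in[0,\delta L]$, has product $R_{t,m}=X_{t+a_i,i}Y_{t+b}$. Assumptions 1 and 2 hold when $\Gamma\ne0$.

The covariance $\mathbb ER_{t,m}R_{t',m'}$ equals $\Gamma_{ii'}$ if $t+a_i=t'+a_{i'}$ and $t+b=t'+b'$, and is zero otherwise. Thus $Q(u)=u\Lambda$, where
$$\Lambda_{mm'}=\Gamma_{ii'}\,\mathbb 1\{a_i-b=a_{i'}-b'\}.\tag{5}$$
In the designs below, $\Lambda$ is the same for all large $n$. Whenever the indicator equals one, $c_m-c_{m'}=a_i-a_{i'}$.

Suppose $\Gamma$ is positive definite. Then Assumptions 1–7 of [WHR24] hold, for the following reasons.

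- Each product is a function of one of their shifted inputs, so the dependence measures in their Assumption 3 vanish at positive lags.
- The processes are stationary, and the products are sub-exponential.
- The long-run covariance $\Lambda$ is block diagonal, with principal submatrices of $\Gamma$ as blocks. Its eigenvalues are therefore bounded above and away from zero.

The limit $\Pi$ is continuous in $\Gamma\ne0$. We may therefore compute with a singular $\Gamma$ and afterwards add a small multiple of the identity.

**Step 2 (Replication):** Suppose $\Lambda$ consists of $J$ identical diagonal blocks $\Lambda_0$ with unit diagonal, and each block has the same taper $K_0$. Then $|B_Q(u)|_p^p$ is a sum of $J$ iid processes $V_1,\dots,V_J$, with $\mathbb EV_1(u)=\mu_0u^{p/2}$ for some $\mu_0>0$. Write
$$\sum_{l\le J}V_l(u)=J\mu_0u^{p/2}+\sqrt J\,\Xi_J(u).$$
Since $\|V_1(u)-V_1(v)\|_4=O(|u-v|^{1/2})$, the processes $\Xi_J$ are tight in $C[0,1]$ by Rosenthal's inequality and Kolmogorov's criterion. Hence, as $J\to\infty$,
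$$J^{-1/2}\Big(\sup_u|B_Q(u)|_p^p-J\mu_0\Big)=\sup_u\big\{\Xi_J(u)-\sqrt J\mu_0(1-u^{p/2})\big\}=\Xi_J(1)+o_P(1).$$
This is asymptotically normal, with variance $\operatorname{Var}(|g|^p)\sum_{m,m'}h_p(\Lambda_{0,mm'})$.

The same argument applies to $B_{Q\circ K}$. The constant $\mu_0$ is unchanged, because tapering preserves the diagonal. Therefore
$$\Pi\to\bar\Phi(z_\alpha\sqrt\theta),\qquad\theta=\frac{\sum_{m,m'}h_p(\Lambda_{0,mm'}K_{0,mm'})}{\sum_{m,m'}h_p(\Lambda_{0,mm'})}.$$

**Step 3 (Two designs):** Let $X$ consist of $J$ independent groups, each containing $r$ identical standard normal coordinates.

For the *diagonal design*, choose $x_1,\dots,x_r\in[0,\delta]$. In each group, set $a_i=\lfloor x_iL\rfloor$ and use the tuples $(i,a_i)$. Then $\Lambda_0$ is a matrix of ones, and
$$\theta=r^{-2}\sum_{i,i'}h_p\big(k(x_i-x_{i'})\big).$$
Empirical measures are weakly dense and the kernel is continuous, so the infimum of $\theta$ is $\mathcal E_p(\delta)$.

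For the *product design*, set $a_i=(i-1)\lfloor\delta L/(r-1)\rfloor$ and use all tuples $(i,a_j)$ with $i,j\le r$. There are $(r-|v|)^2$ ordered pairs of tuples with $i-i'=j-j'=v$. By (5),
$$\theta=\frac{\sum_{|v|<r}(r-|v|)^2\,h_p\big(k(\delta v/(r-1))\big)}{\sum_{|v|<r}(r-|v|)^2}\longrightarrow\mathcal E_p^\times(\delta)\qquad(r\to\infty).$$
In both designs, $r$, $J$, and the perturbation of $\Gamma$ are fixed before $n\to\infty$.

**Step 4 (Bounds on the energy):** The Hermite expansion of the even function $|x|^p$ shows that $h_p(y)$ is a convex combination of $y^2,y^4,\dots$. Thus $h_p(y)\le y^2$. This gives $\mathcal E_p\le\mathcal E_2<1$ and $\mathcal E_p^\times<1$ for $\delta>0$.

If $g,g'$ have correlation $y\in[0,1]$, then $gg'=\frac{1+y}2g_1^2-\frac{1-y}2g_2^2$ for independent standard normals $g_1,g_2$. Hence
$$\mathbb E|gg'|^p\le2\Big(\frac{1+y}2\Big)^p\,\mathbb E|g|^{2p}.$$
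By log-convexity of moments, $\mathbb E|g|^{2p}/(\mathbb E|g|^p)^2$ increases with $p$, and it equals $3$ at $p=2$. So $\operatorname{Var}(|g|^p)\ge\frac23\mathbb E|g|^{2p}$. Together with $h_p(0)=0$, these bounds give $h_p(k(x))\le3e^{-p|x|/2}$ for all $x$. Integrating yields $\mathcal E_p^\times\le18/(p\delta)$. Taking $\mu$ uniform yields $\mathcal E_p\le12/(p\delta)$. □

# C Proof of Theorem 2.3

Write $\mathcal E=\mathcal E_2(\delta)$ and $\kappa=k^2$. It suffices to bound the limit $\Pi$ in Lemma A.3. Put $\Lambda=Q(1)$ and $A=\Lambda\circ K$.

**Step 1 (Equilibrium Measure):** This step is the classical argument for convex covariances; compare [Háj56]. Let $\mu$ attain the minimal energy, and set $\varphi(x)=\int\kappa(x-y)\,\mu(dy)$. Perturbing $\mu$ towards a point mass shows that $\varphi\ge\mathcal E$ on $[0,\delta]$. Since $\int\varphi\,d\mu=\mathcal E$ and $\varphi$ is continuous, equality holds on the support of $\mu$.

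The function $\kappa$ is even, and is convex and nonincreasing on $[0,\infty)$. So $\varphi$ is convex on each gap of the support, and is nonincreasing as one moves away from the convex hull of the support. Hence $\varphi\le\mathcal E$ everywhere, and $\varphi\equiv\mathcal E$ on $[0,\delta]$.

Let $\nu$ be a signed measure on $[0,\delta]$ with total mass $w$. The kernel $\kappa$ is positive semidefinite, so $\nu-w\mu$ has nonnegative energy. Expanding, the energy of $\nu$ is at least $\mathcal Ew^2$. Taking $\nu$ supported on $x_1,\dots,x_M$ gives
$$K\circ K\succeq\mathcal E\,\mathbf 1\mathbf 1^\top.\tag{6}$$
The same expansion shows that any probability measure with constant potential is a minimizer.

For $\delta\le1$, put mass $(2-\delta)/4$ at each endpoint and density $1/2$ in between. On $[-1,1]$ we have $\kappa(x)=1-2|x|+x^2$, so $\varphi''=2-4\cdot\frac12=0$ on $(0,\delta)$. By symmetry $\varphi$ is constant, and
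$$\mathcal E=\varphi(0)=\frac{2-\delta}4\big(1+(1-\delta)^2\big)+\frac12\int_0^\delta(1-x)^2dx=1-\delta+\frac{\delta^2}2-\frac{\delta^3}{12}.$$

**Step 2 (Reverse Trace Inequality):** The eigenvalues of $A$ are majorized by those of $\Lambda$ [BS85], so $\operatorname{tr}A^j\le\operatorname{tr}\Lambda^j$. We claim the reverse bound
$$\operatorname{tr}A^j\ge\mathcal E^{\,j-1}\operatorname{tr}\Lambda^j\qquad(j\ge2).\tag{7}$$
Write $\Lambda=\sum_i\lambda_iv_iv_i^\top$ with orthonormal $v_i$, and put $P_i=(v_iv_i^\top)\circ K$. Each $P_i$ is positive semidefinite with trace one, and $A=\sum_i\lambda_iP_i$. Jensen's inequality in an eigenbasis of $A$ gives
$$\operatorname{tr}A^j=\sum_i\lambda_i\operatorname{tr}(P_iA^{j-1})\ge\sum_i\lambda_i\big(\operatorname{tr}P_iA\big)^{j-1}.$$
By (6) and the Schur product theorem,
$$\operatorname{tr}P_iA=v_i^\top(\Lambda\circ K\circ K)v_i\ge\mathcal E\,v_i^\top\Lambda v_i=\mathcal E\lambda_i .$$
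This proves (7).

**Step 3 (Rate Functions):** Let $\chi_A=|G_A|_2^2-\operatorname{tr}A$, where $G_A\sim\mathcal N(0,A)$. For $\theta,y\ge0$, define
$$\psi_A(\theta)=\log\mathbb Ee^{\theta\chi_A}=\sum_{j\ge2}\frac{(2\theta)^j}{2j}\operatorname{tr}A^j,\qquad I_A(y)=\sup_{\theta\ge0}\{\theta y-\psi_A(\theta)\},$$
where $\psi_A$ may be infinite. Define the same quantities for $\Lambda$. By (7), $\psi_A(\theta)\ge\psi_\Lambda(\mathcal E\theta)/\mathcal E$. Hence
$$I_\Lambda(y)\ge\mathcal E\,I_A(y).\tag{8}$$

**Step 4 (Tail Comparison):** Let $y=q_\alpha^2-\operatorname{tr}A$, and let $b_\epsilon\le1$ be the constant in Lemma E.1. A supremum dominates its endpoint, so $\mathbb P(\chi_A>y)\le\alpha$. If $\alpha<b_\epsilon$, then Lemma E.1 forces $y>0$ and
$$I_A(y)\ge\frac{\log(b_\epsilon/\alpha)}{1+\epsilon}.$$
Lévy's inequality for symmetric independent increments gives $\Pi\le2\mathbb P(|B_Q(1)|_2>q_\alpha)$. Since $\operatorname{tr}\Lambda=\operatorname{tr}A$, Chernoff's bound and (8) yield
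$$\Pi\le2e^{-I_\Lambda(y)}\le2(\alpha/b_\epsilon)^{\mathcal E/(1+\epsilon)} .$$
This bound is trivial if $\alpha\ge b_\epsilon$. The upper bound follows with $C_\epsilon=2/b_\epsilon$. Finally, $\bar\Phi(z_\alpha\sqrt{\mathcal E})=\alpha^{\mathcal E+o(1)}$ as $\alpha\to0$, so (1) gives the exact exponent for $\delta>0$. For $\delta=0$, the size equals $\alpha$. □

# D Proofs of Theorems 2.4 and 2.5

## D.1 Proof of Theorem 2.4

Fix small $\gamma,\epsilon>0$ with $\alpha+\gamma<1$. Put $u=\epsilon/\ell$ and $\lambda=\ell^2/\epsilon$. Define $x$ by $\mathbb P(|G|_\infty>x)=\alpha+\gamma$. The variance condition in Assumption 1 gives $x\ge x_0$, for some $x_0>0$ that does not depend on $n$ or $\epsilon$.

**Step 1 (Smoothing):** Let $f(v)=\lambda^{-1}\log\sum_i2\cosh(\lambda v_i)$, so that $|v|_\infty\le f(v)\le|v|_\infty+u$. Take a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Then $F_y(v)=\phi((f(v)-y)/u)$ satisfies
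$$\mathbb 1\{|v|_\infty>y+u\}\le F_y(v)\le\mathbb 1\{|v|_\infty>y-u\}.$$
Direct differentiation, as in [CCK13], verifies the derivative conditions of Lemma A.2 with $\pi_i(v)\propto\cosh(\lambda v_i)$. Assumption 2 implies $\ell^{26}=o(n)$, so $\lambda^3\ell^6=o(\sqrt n)$.

**Step 2 (Critical Value):** Let $G'\sim\mathcal N(0,\Sigma\circ\mathbf K)$. Gaussian interpolation, Proposition 2.1, and Assumption 2 give
$$|\mathbb E^*F_{x-u}(W^*)-\mathbb EF_{x-u}(G')|\le C\lambda^2|\Sigma^*-\Sigma\circ\mathbf K|_{\max}=o_P(1).$$
By (4) and Lemma E.2,
$$\mathbb P^*(|\hat W^*|_\infty>x-3u)\ge\mathbb P(|G'|_\infty>x)-o_P(1)\ge\alpha+\gamma-o_P(1).$$
Thus $\hat q_\alpha\ge x-3u$ with probability tending to one. Assumption 2 and Lemma A.2, applied to $F_{x-5u}$, now give
$$\mathbb P(\text{reject})\le\mathbb P(|G|_\infty>x-6u)+o(1).$$

**Step 3 (Anti-concentration):** Consider the coordinates of $G$ with standard deviation below $x_0/(4\sqrt\ell)$. The probability that any of them exceeds $x_0/2$ in absolute value is at most $2de^{-2\ell}=o(1)$.

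Nazarov's inequality [CCK17] states that the maximum of $N$ centered jointly Gaussian variables, with standard deviations at least $\sigma$, falls in an interval of length $w$ with probability at most $w(\sqrt{2\log N}+2)/\sigma$. Apply it to the remaining coordinates and their negatives. This gives
$$\mathbb P(x-6u<|G|_\infty\le x)\le C\epsilon/x_0+o(1).$$
Let $n\to\infty$, then $\epsilon\to0$, and then $\gamma\to0$. This proves the level guarantee.

**Step 4 (Stepdown):** The procedure repeatedly rejects each remaining hypothesis whose statistic $\max_s|\hat W_{s,m}|$ exceeds the $\ell_\infty$ critical value of the remaining set. At the first step with a false rejection, the remaining set contains all true nulls. Critical values increase with the set. So the $\ell_\infty$ test applied to the true nulls alone would also reject, and the first part of the theorem applies. □

## D.2 Proof of Theorem 2.5

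Statement 2 implies statement 1 by rescaling the coordinates and applying Theorem 2.4.

For the converse, use the white noise of Section B with tuples $(m,a_m)$ and $a_m=\lfloor x_mL\rfloor$, for distinct $x_m\in[0,\delta]$. Then $\Lambda=\Gamma$, and $0\le K_{mm'}<1$ for $m\ne m'$.

Let $\mathcal B$ be the unit ball of the dual norm, and put $\sigma^2(\Gamma)=\max_{w\in\mathcal B}w^\top\Gamma w$. For a Brownian motion $B$ with covariance $\Gamma\ne0$, the Gaussian tail theorem [LT91, Section 3.1] gives
$$\log\mathbb P\Big(\sup_u\mathsf N(B(u))>y\Big)\sim-\frac{y^2}{2\sigma^2(\Gamma)}\qquad(y\to\infty).$$
Hence $\Pi=\alpha^{\theta+o(1)}$, with $\theta=\sigma^2(\Gamma\circ K)/\sigma^2(\Gamma)$. If $\theta<1$, then $\Pi>\alpha$ for all small $\alpha$. It remains to show that statement 2 holds if $\theta\ge1$ for every $\Gamma=vv^\top\ne0$.

Define $\bar{\mathsf N}(v)=\max_{w\in\mathcal B}|v\circ w|_1$. This is the largest value of $\mathsf N$ over all sign changes of $v$. Given $v\ne0$, change its signs so that $\mathsf N(v)=\bar{\mathsf N}(v)$. Since $\theta\ge1$, some $w\in\mathcal B$ satisfies
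$$(v\circ w)^\top K(v\circ w)\ge\bar{\mathsf N}(v)^2\ge|v\circ w|_1^2 .$$
The off-diagonal entries of $K$ lie in $[0,1)$, so $v\circ w$ has exactly one nonzero entry. Also $|w_m|\le\mathsf N(e_m)$, where $e_m$ is the $m$th unit vector. It follows that, for every $v$,
$$\mathsf N(v)\le\bar{\mathsf N}(v)\le\max_m|v_m|\,\mathsf N(e_m).$$

Now let $m$ attain this maximum, and let $v'$ be $v$ with all other coordinates negated. Then
$$2|v_m|\mathsf N(e_m)=\mathsf N(v+v')\le\mathsf N(v)+\mathsf N(v')\le\mathsf N(v)+|v_m|\mathsf N(e_m).$$
So $\mathsf N(v)=\max_m|v_m|\mathsf N(e_m)$. □

# E Auxiliary Lemmas

The first lemma is a dimension-free form of Cramér's lower bound, in the notation of Section C.

**Lemma E.1.** *For each $\epsilon>0$ there is $b_\epsilon\in(0,1]$ such that, for every nonzero positive semidefinite $A$ and every $y\ge0$,*
$$\mathbb P(\chi_A>y)\ge b_\epsilon e^{-(1+\epsilon)I_A(y)} .$$

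*Proof of Lemma E.1*: Let $\lambda_i$ be the eigenvalues of $A$, and write $I=I_A(y)$. Choose $\theta\ge0$ with $\psi_A'(\theta)=y$, and tilt the law by $e^{\theta\chi_A}$. Under the tilted law $\tilde{\mathbb P}$, the variable $V=\chi_A-y$ is distributed as $\sum_i\tilde\lambda_i(g_i^2-1)$, where $\tilde\lambda_i=\lambda_i/(1-2\theta\lambda_i)$. Let $\sigma^2$ be its variance, and put $u_i=2\theta\tilde\lambda_i$. Then
$$I=\tfrac12\sum_i\{u_i-\log(1+u_i)\}\ge\tfrac18\sum_i\min(u_i,u_i^2),\qquad\theta^2\sigma^2=\tfrac12\sum_iu_i^2 .$$
So $\sum_iu_i^2\le8I+64I^2$, and $\theta\sigma\le1+8I$. Undoing the tilt gives
$$\mathbb P(\chi_A>y)\ge e^{-I-\epsilon(1+8I)/8}\,\tilde{\mathbb P}(0<V/\sigma<\epsilon/8).$$

It remains to bound the last probability away from zero. Take any sequence of variables of the form $V/\sigma$, and sort their coefficients in decreasing order. Along a subsequence, they converge in law to $\sum_it_i(g_i^2-1)+t_0g_0$, where all $t_i\ge0$ and $2\sum_{i\ge1}t_i^2+t_0^2=1$. This limit is centered and nondegenerate, and its support is a half-line or the whole line. It therefore gives positive mass to $(0,\epsilon/8)$. The portmanteau theorem completes the proof. □

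When $K$ is block diagonal with blocks of ones, the next inequality is the Gaussian correlation inequality of Royen [Roy14]. We need it for the kernel $k$. We use it only as a tool and make no priority claim for it. The proof adapts the rotation argument of [SSZ98] and its application to extremizers by Nakamura and Tsuji [NT24] and Milman [Mil25].

**Lemma E.2.** *Let $\Sigma$ and $K$ be positive semidefinite $d\times d$ matrices, where $K$ has unit diagonal. If $G\sim\mathcal N(0,\Sigma)$ and $G'\sim\mathcal N(0,\Sigma\circ K)$, then $\mathbb P(|G'|_\infty\le x)\le\mathbb P(|G|_\infty\le x)$ for all $x>0$.*

*Proof of Lemma E.2*: Adding a multiple of the identity and passing to the limit, we may assume both covariances are positive definite. Below, absolute values and inequalities between vectors are coordinatewise.

For $c\in(0,\infty)^d$, let $\varrho(c)=\mathbb P(|G|\le c)/\mathbb P(|G'|\le c)$. Multiply both probabilities by $\prod_i(1+1/(2c_i))$. They then extend to continuous positive functions on $[0,\infty]^d$: a coordinate with $c_i=0$ is evaluated at zero in the density, and one with $c_i=\infty$ is integrated out. So $\varrho$ attains its minimum at some $c\in[0,\infty]^d$.

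Put $\mathcal I=\{i:c_i=0\}$ and $\mathcal J=\{i:0<c_i<\infty\}$, and suppose $\mathcal J$ is nonempty. Let $V$ have the law of $G_{\mathcal J}$ given $G_{\mathcal I}=0$, and independently let $V'$ have the corresponding law for $G'$. Both are centered nondegenerate Gaussians. Put $P(b)=\mathbb P(|V|\le b)$ and $P'(b)=\mathbb P(|V'|\le b)$. By minimality, there is $\theta>0$ such that $P\ge\theta P'$ everywhere, with equality at $b=c_{\mathcal J}$.

Rotating two independent copies and using $\max(|y+z|,|y-z|)=|y|+|z|$ gives $P(b)^2=\mathbb EP(\sqrt2b-|V|)$, and likewise for $P'$. At $b=c_{\mathcal J}$, we obtain
$$P(b)^2\ge\theta\,\mathbb EP'(\sqrt2b-|V|)=\theta\,\mathbb EP(\sqrt2b-|V'|)\ge\theta^2P'(b)^2=P(b)^2 .$$
The middle equality holds because both expectations equal $\mathbb P(|V|+|V'|\le\sqrt2b)$. So equality holds throughout. Since $V$ has a positive density, $P=\theta P'$ on the whole box between $0$ and $\sqrt2c_{\mathcal J}$.

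Letting the coordinates in $\mathcal J$ tend to zero, we see that $\varrho$ also attains its minimum at a point of $\{0,\infty\}^d$. This conclusion is immediate if $\mathcal J$ is empty. At such a point, with zero set $\mathcal S$, the ratio of densities is
$$\varrho=\big(\det(\Sigma\circ K)_{\mathcal S}/\det\Sigma_{\mathcal S}\big)^{1/2}.$$
Oppenheim's inequality states that $\det(A\circ B)\ge\det A\prod_iB_{ii}$ for positive semidefinite $A$ and $B$ [HJ13, Section 7.8]. Hence $\min\varrho\ge1$. □

**Lemma E.3.** *Suppose Assumption 1 and the window condition in Assumption 2 hold. Write $\hat\varepsilon=\varepsilon+w^f$ and $\hat\xi=\xi+w^g$. Suppose the array $\varepsilon$ is independent of $w^g$, and the array $\xi$ is independent of $w^f$. Suppose also that $\max_{t,m}|w^f_{t,m}|=O_P(r_f)$ and $\max_{t,m}|w^g_{t,m}|=O_P(r_g)$, where*
$$\ell^{3/2}\sqrt n\,r_fr_g\to0,\qquad\ell^3(r_f+r_g)\to0 .$$
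*Then Assumption 2 holds.*

*Proof of Lemma E.3*: We have $\hat R-R=w^fw^g+w^g\varepsilon+w^f\xi$. The first term contributes $O_P(\sqrt n\,r_fr_g)$ to every coordinate of $\hat W-W$ and $\hat U-U$, uniformly. Conditionally on $w^g$, inequality (2) gives, for any interval $I$,
$$\Big\|\sum_{t\in I}w^g_{t,m}\varepsilon_{t,m}\Big\|_q\le Cq^{3/2}|I|^{1/2}\max_t|w^g_{t,m}| .$$
Taking $q=6\ell$, the second term contributes $O_P(\ell^{3/2}r_g)$ uniformly. The third term is symmetric. The stated rates now give both residual conditions. □
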